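\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Cl}{\mathcal{C}}

\begin{document}

\title{\textbf{Doubly robust and rate-optimal nearest neighbor imputation with a scalar matching variable}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nearest neighbor imputation on a scalar summary of the covariates is known to be root-$n$ consistent when the regression function depends on the covariates only through that summary. In this article, we remove this single-index requirement. We let each nonrespondent copy the nearest eligible respondent on a randomly chosen side, and derive an exact formula for the matching bias that holds for every population and sampling design. With the position along a Hilbert curve as the matching variable, the bias is bounded by a product of two errors, for arbitrary fitted models and without bias correction, and the estimator attains the minimax rate among all estimators. With $d$ covariates, a regression function of smoothness $\alpha\le1$ and a response probability of smoothness $\beta$, one imputed file gives root-$n$ inference for means, proportions and quantiles when $\alpha+\beta>d/2$. No method can do so uniformly when $\alpha+\beta<d/2$. We also give a replication variance estimator that allows any sampling fraction.
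\end{abstract}

\section{Introduction}

Statistical agencies often fill in a missing item with the value reported by the most similar respondent. The completed file then contains only observed values, and the same file serves many analyses. The theoretical difficulty is the bias. Chen and Shao (2000) treated a single covariate. Abadie and Imbens (2006) bounded the bias by $n^{-1/d}$, where $n$ is the sample size and $d$ is the number of covariates. Viel et al.\ (2025) obtained $n^{-2/d}$ for twice differentiable regression functions, Lipschitz densities and regular supports. Abadie and Imbens (2011) and Lin et al.\ (2023) removed the bias by regression adjustment, and Holzmann and Meister (2024) by local polynomial weights; the imputed values are then no longer observed values. Wang and Zubizarreta (2019) matched by integer programming, under entropy conditions on both nuisance functions. Han and Ding (2026) studied the double robustness of regression imputation, and Dagdoug and Haziza (2026) studied debiased machine learning for survey nonresponse.

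Yang and Kim (2017) proposed to keep the single donor and to match on a scalar $m(x)$. They obtained root-$n$ inference for general parameters under the condition $|\mu_g(x)-\mu_g(x')|\le C|m(x)-m(x')|$, where $\mu_g(x)=E\{g(y)\mid x\}$. However, this condition makes $\mu_g(x)$ a function of $m(x)$. It is a single-index model, with a known index that is shared by all parameters of interest. Other forms of score matching also rest on models. Galvao et al.\ (2026) require a correct parametric propensity score, and double score matching requires one of two working models to be correct (Antonelli et al., 2018; Yang and Zhang, 2023; Zeng et al., 2026). This leaves open whether a scalar matching variable can do its job without such a model, and what is lost by using one.

In this article, we show that it can, and that nothing is lost in rate. We change the donor rule in two ways. A coin decides on which side the nonrespondent searches, and a random threshold decides which respondents are eligible. The matching bias is then exactly a covariation, along the sorted sample, between the study variable and the error in the response odds (Theorem \ref{T1}). Sorting along a Hilbert curve makes the estimator doubly robust in rate and minimax optimal (Theorem \ref{T2}). A second choice of thresholds needs no working model, and is root-$n$ consistent in every dimension under minimal smoothness (Theorem \ref{T3}). Conventional nearest neighbor rules have neither property (Theorem \ref{T4}). Asymptotic normality and variance estimation follow (Theorems \ref{T5} and \ref{T6}).

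Several ingredients are borrowed. Taking donors from a sorted file is the sequential hot deck (Cox, 1980; Andridge and Little, 2010), and space-filling orders are used in sample selection (Stevens and Olsen, 2004). Our identity is a nearest neighbor counterpart of the covariance formula for the bias within adjustment cells (Bethlehem, 1988; Little and Vartivarian, 2005). The thresholds adapt slice sampling (Neal, 2003) and inverse binomial sampling (Haldane, 1945). The smoothness boundary $\alpha+\beta=d/2$ is due to Robins et al.\ (2009), and higher-order influence function estimators are root-$n$ consistent above it (Liu et al., 2017). What is new about it here is that it is reached by copying one neighbor's value along a fixed scalar.

\section{Basic Setup}

Unit $i$ of a population of known size $N$ carries a $d$-dimensional covariate $x_i$, a study variable $y_i$ and a response indicator $\delta_i$. We observe $(x_i,\delta_i,\delta_iy_i)$ in a sample $A$ of size $n$, drawn with inclusion probabilities $\pi_i$. The targets are $\mu_g=N^{-1}\sum_{i=1}^Ng(y_i)$, which includes means and proportions, and the $\tau$th population quantile $\xi_N$. Put $\omega_i=(N\pi_i)^{-1}$ and $w_i=n\omega_i$. The letters $c$ and $C$ denote positive constants that depend only on the dimensions, exponents and constants in the assumptions.

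\begin{assumption}[Missing at random and positivity]\label{A1}
The triples $(x_i,y_i,\delta_i)$ are independent and identically distributed, $y$ and $\delta$ are independent given $x$, $p(x)=\pr(\delta=1\mid x)\ge\epsilon>0$, and $E\{g(y)^4\mid x\}\le C$.
\end{assumption}

\begin{assumption}[Sampling design]\label{A2}
The design depends on the population only through $x_1,\ldots,x_N$, and $c\le w_i\le C$.
\end{assumption}

Design variables, such as a size measure, are thus counted among the covariates. Write $p_i=p(x_i)$, $\mu_i=\mu_g(x_i)$, $e_i=g(y_i)-\mu_i$, $\sigma_i^2=\sigma^2(x_i)=\var(e_i\mid x_i)$, and
\[
a_i=w_i(1-p_i)/p_i .
\]
These weighted odds are the extra weight that a respondent should carry on average.

A Hilbert curve is a map $H$ from $[0,1]$ onto $[0,1]^k$ that satisfies
\begin{equation}
\|H(s)-H(t)\|\le2(k+3)^{1/2}|s-t|^{1/k};\label{hilbert}
\end{equation}
see He and Owen (2016). For $k=1$ it is the identity. Let $z_i\in[0,1]^k$ be a vector of scores, which may be the covariates themselves or fitted values. The proposed imputation has four steps.
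\begin{description}
\item[Step 1.] Sort the units by the scalar $m_i=\min\{t:H(t)=z_i\}$, breaking ties by label, and join the two ends of the list to form a circle.
\item[Step 2.] Give each unit a height $h_i\ge0$, a level $u_i\ge0$, and a direction chosen by a fair coin. The donor pool at level $u$ is $D_u=\{i:\delta_i=1,\ h_i>u\}$.
\item[Step 3.] Each nonrespondent $j$ moves along the list in its direction. Its donor $j(1)$ is the first member of $D_{u_j}$ that it meets. If $D_{u_j}$ is empty, $j$ is called unmatched and takes the first respondent that it meets, or is left out if there is none.
\item[Step 4.] With $W_i=\omega_i\delta_i+\sum_{j:j(1)=i}\omega_j$, compute
\[
\hat\mu_g=\sum_{i\in A}W_ig(y_i),\qquad \hat\xi=\inf\{\xi:\hat S(\xi)\ge0\},
\]
where $\hat S(\xi)=\sum_{i\in A}W_i\{I(y_i\le\xi)-\tau\}$.
\end{description}
These are the usual weighted estimators applied to the completed file.

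The basic choice in Step 2, which we call \emph{fixed heights}, starts from working odds $\hat a_i\in[c,C]$. It sets $h_i=\hat a_i$ and draws $u_i$ uniformly from $(0,\hat a_i)$. Respondent $i$ is then eligible for nonrespondent $j$ with probability $\min(1,\hat a_i/\hat a_j)$. We will also need random heights, so we state the requirement in general form.

\begin{assumption}[Heights and levels]\label{A3}
Given the covariates, the sample and the information used to form the list, the indicators $\delta_i$, the pairs $(h_i,u_i)$ and the directions of the listed units are mutually independent, with $\pr(\delta_i=1)=p_i$. Moreover, $\pr(h_i>u)\le Ce^{-cu}$, and $u_i$ has a density $q_i$ such that
\[
a_iq_i(u)=\rho_i(u)\,\pr(h_i>u),\qquad0\le\rho_i(u)\le C.
\]
\end{assumption}

For fixed heights, $\rho_i=a_i/\hat a_i$ is the ratio of the true odds to the working odds.

\section{Main result}

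In Theorems \ref{T1}--\ref{T4}, expectations are conditional as in Assumption \ref{A3}. For an array $t=(t_i)$, let
\[
B(t)=\sum_{j}w_j(t_{j(1)}-t_j),
\]
where the sum is over the matched nonrespondents. Let $U$ be the number of unmatched units, and let $\bar\mu_g=\sum_{i\in A}\omega_i\mu_i$. Since $\mu=(\mu_i)$ is bounded,
\begin{equation}
\hat\mu_g-\bar\mu_g=n^{-1}B(\mu)+\sum_{i\in A}W_ie_i+O(U/n).\label{decomp}
\end{equation}
The remaining error $\bar\mu_g-\mu_g$ does not involve nonresponse. The term $B(\mu)$ is the one that the single-index condition was introduced to control.

For $j\in D_u$, let $j^+$ be the next member of $D_u$ on the circle, with $j^+=j$ if there is no other. We measure the roughness of an array along the list by
\[
Q(t)=E\int_0^\infty\sum_{j\in D_u}(t_{j^+}-t_j)^2\,\de u,
\]
and define $Q(\rho)$ in the same way with $\rho_j(u)$ in place of $t_j$. All proofs are in the Appendix.

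\begin{theorem}\label{T1}
Consider a list of $\nu$ sampled units, in any order, with $p_i\ge\epsilon$ and $c\le w_i\le C$. Under Assumption \ref{A3}, every fixed array $t$ satisfies
\begin{equation}
E\{B(t)\}=-\frac12E\int_0^\infty\sum_{j\in D_u}\{\rho_{j^+}(u)-\rho_j(u)\}(t_{j^+}-t_j)\,\de u.\label{identity}
\end{equation}
Moreover,
\begin{equation}
|E\{B(t)\}|\le\tfrac12\{Q(\rho)Q(t)\}^{1/2},\qquad
\var\{B(t)\}\le C\max_i|t_i|\,\{\nu Q(t)\}^{1/2},\label{bounds}
\end{equation}
$E\{(nW_i)^4\}\le C$, and $E(U)\le CE(\max_ih_i)$.
\end{theorem}

Theorem \ref{T1} uses only the independence of the responses, so we may hold the population fixed and take $t_i=g(y_i)$. If the working odds are proportional to the true odds, the right side of (\ref{identity}) is zero. The estimator is then design unbiased up to $O(\max_i|g(y_i)|/n)$, for every $g$ and every matching variable.

We next allow errors on both sides. Write $t\in\Cl(\varepsilon,L,\alpha)$ if $t$ is within root mean square distance $\varepsilon$ of an array $\phi$ with $|\phi_i-\phi_j|\le L\|z_i-z_j\|^\alpha$ for all $i$ and $j$.

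\begin{theorem}\label{T2}
Let $\alpha,\beta\in(0,1]$ and $\varepsilon_1,\varepsilon_2,L_1,L_2\in[0,1]$, and put
\[
r_n=n^{-1/2}+(\varepsilon_1+L_1n^{-\beta/k})(\varepsilon_2+L_2n^{-\alpha/k}).
\]
(i) Under Assumptions \ref{A1} and \ref{A2}, use fixed heights, with scores and working odds determined by the covariates and independent data. If $\rho\in\Cl(\varepsilon_1,L_1,\beta)$ and $\mu\in\Cl(\varepsilon_2,L_2,\alpha)$, then $E|\hat\mu_g-\bar\mu_g|\le Cr_n$ for every configuration of the scores.

(ii) Let the scores form a regular grid, and let $w_i=\hat a_i=1$. For every estimator $T$, some model with binary $y$ satisfying the conditions in (i) has $E|T-\bar\mu_g|\ge cr_n$.
\end{theorem}

The procedure does not use the six parameters in $r_n$. The scores need not have a density, and they may be discrete or clustered.

When $p(x)$ is smoother than Lipschitz, random heights exploit the extra smoothness without any working model. A function is called $\beta$-H\"older if its derivatives of order less than $\beta$ are bounded by $C$, and the highest of them are H\"older continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $C$.

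\begin{assumption}[Smoothness and spread]\label{A4}
The covariates lie in $[0,1]^d$ with $d\ge2$. The function $p(x)$ is $\beta$-H\"older for some $\beta>0$ and is at most $1-\epsilon$, and $\mu_g(x)$ is $\alpha$-H\"older for some $\alpha\in(0,1]$. Every axis-parallel cube in $[0,1]^d$ of volume $v\ge(\log n)^5/n$ contains between $cnv$ and $Cnv$ sampled units.
\end{assumption}

The last condition holds with probability tending to one under simple random sampling, for example, if the density of $x$ is bounded above and away from zero. Let $\ell=\lceil(\log n)^2\rceil$, and let $M$ be a large integer depending only on $d$ and $\beta$.
\begin{description}
\item[Step 1.] Cut $[0,1]^d$ into equal cubic cells of side $b$, and each cell into $M^d$ equal subcubes, with $b$ as small as possible subject to $(b/M)^d\ge(\log n)^5/n$. Number the sampled units within each cell. The units numbered $s$ form group $s$.
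\item[Step 2.] For each unit $i$, select $\ell^2$ disjoint sets $S$, each containing one unit other than $i$ from every subcube of the cell of $i$. For each $S$, compute $\sum_{l\in S}\lambda_l\delta_l$, where $\sum_l|\lambda_l|\le2$ and $\sum_l\lambda_lP(x_l)=P(x_i)$ for all polynomials $P$ of degree less than $\beta$. Average these numbers in $\ell$ batches of size $\ell$, and truncate the averages to $[\epsilon/2,1-\epsilon/2]$, to obtain $\hat p_{i1},\ldots,\hat p_{i\ell}$. Put $\hat p_{ir}=1/2$ for $r>\ell$.
\item[Step 3.] Toss coins with success probabilities $\hat p_{i1},\hat p_{i2},\ldots$, and let $T_i$ be the time of the first success. Set $h_i=w_i(T_i-1)$, and draw $u_i$ uniformly from $(h_i,h_i+w_i)$. Impute within each group as in Section 2, with $z_i=x_i$.
\end{description}
The numbering, the sets $S$ and the weights $\lambda_l$ are chosen from the covariates alone. With equal sampling weights, the donor is the first respondent along the curve who needed more tosses than the recipient.

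\begin{theorem}\label{T3}
Under Assumptions \ref{A1}, \ref{A2} and \ref{A4}, for large $n$ this procedure is well defined and
\[
E|\hat\mu_g-\bar\mu_g|\le C\{n^{-1/2}+n^{-(\alpha+\beta)/d}(\log n)^C\}.
\]
If the covariates form a regular grid, $w_i=1$ and $\epsilon\le1/4$, then every estimator has mean absolute error at least $c\{n^{-1/2}+n^{-(\alpha+\beta)/d}\}$ in some such model.
\end{theorem}

The donors are chosen without looking at $y$. Thus, if the regression functions are Lipschitz in $x$ rather than in $m(x)$, one set of donors is root-$n$ consistent for all of them as soon as $\beta>d/2-1$.

The next result shows what conventional rules cannot do. A \emph{ranking rule} lets each unit rank the others, using only the covariates and external randomization, and takes the highest ranked respondent as its donor. This includes nearest neighbor imputation with any prespecified distance or scalar matching variable. The estimate is zero if nobody responds.

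\begin{theorem}\label{T4}
Let $w_i=1$.

(i) If $n$ is a multiple of $6$, there are scores and a regression function with $\mu\in\Cl(\varepsilon_2,L_2,\alpha)$ for which Euclidean nearest neighbor imputation on $z$ has absolute bias at least $c(\varepsilon_2+L_2n^{-\alpha/k})$, although $p_i=1/2$ for all $i$.

(ii) For any $x_1,\ldots,x_n\in[0,1]^d$ with $n\ge2$, and any ranking rule, there are a log-linear $p(x)\ge e^{-2}$ and a function $\mu_g(x)$, equal to a coordinate of $x$ or its square, for which the absolute bias is at least $cn^{-1}\sum_j\min_{i\ne j}\|x_i-x_j\|^2$.
\end{theorem}

On a grid the last bound is $cn^{-2/d}$. Hence, for $d\ge4$, no prespecified matching variable or distance makes the bias negligible, however smooth the model is. The response indicators have to be used, as they are in Theorem \ref{T3}.

We now turn to inference, along a sequence of populations and samples with $n\to\infty$.

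\begin{assumption}\label{A5}
For every bounded function $t$, $\sum_{i\in A}\omega_it(x_i)-N^{-1}\sum_{i=1}^Nt(x_i)=o_p(1)$. For $t=\mu_g(\cdot)$, this difference multiplied by $n^{1/2}$ converges in distribution to $\N(0,V^\mu)$. In addition, one of the following holds.
\begin{description}
\item[(a)] The sample is split, using only the covariates and external randomization, into $G=o(n^{1/2})$ groups, which are imputed separately with fixed heights. The scores and working odds in a group may depend on the covariates and on the data observed in earlier groups. With $Q_s$ computed in group $s$ given the earlier groups,
\[
\sum_s\{Q_s(\rho)+Q_s(\mu)\}=o_p(n),\qquad\sum_s\{Q_s(\rho)Q_s(\mu)\}^{1/2}=o_p(n^{1/2}).
\]
\item[(b)] The procedure of Theorem \ref{T3} is used, Assumption \ref{A4} holds with probability tending to one, and $\alpha+\beta>d/2$.
\end{description}
\end{assumption}

Put $W_i=0$ for $i\notin A$, and let $V_n^e=n\sum_{i=1}^N(W_i-N^{-1})^2\sigma_i^2$.

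\begin{theorem}\label{T5}
(i) Under Assumptions \ref{A1}, \ref{A2} and \ref{A5}, $\hat\mu_g-\mu_g=O_p(n^{-1/2})$. If $V_n^e$ converges in probability to a constant $V^e$, then $n^{1/2}(\hat\mu_g-\mu_g)\to\N(0,V_g)$ in distribution, where $V_g=V^\mu+V^e$.

(ii) Let $\xi_0$ be the $\tau$th quantile of $y$, and let the conditions in (i) hold for $g(y)=I(y\le\xi_0)-\tau$. Suppose that, near $\xi_0$, $y$ has a conditional density $f(y\mid x)\le C$ that is continuous at $\xi_0$, and that $f_0=E\{f(\xi_0\mid x)\}>0$. Then
\[
\hat\xi-\xi_N=-(\hat\mu_g-\mu_g)/f_0+o_p(n^{-1/2}),
\]
and $n^{1/2}(\hat\xi-\xi_N)\to\N(0,V_g/f_0^2)$ in distribution.
\end{theorem}

The following examples verify Assumption \ref{A5}(a). They use inequality (\ref{energy}) in the Appendix.

\begin{example}[No model]
Let $x\in[0,1]^d$ with $d\le3$, and let $p(x)$ and $\mu_g(x)$ be Lipschitz. Take one group, $z_i=x_i$ and $\hat a_i=w_i$. Then $Q(\rho)$ and $Q(\mu)$ are $O(n^{1/3})$, whatever the distribution of $x$.
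\end{example}

\begin{example}[Arbitrary fitted models]
Take groups of sizes $n_s$ of order $2^sn^{1/3}$, and fit the scores and odds for each group on the earlier groups, as in online estimation (Luedtke and van der Laan, 2016). In group $s\ge2$, suppose that $\rho_i-1$ has expected mean square at most $\varepsilon_1(n_s)^2$. Suppose also that $\mu_i$ differs from a $C$-Lipschitz function of $z_i$ by an error with expected mean square at most $\varepsilon_2(n_s)^2$. If
\[
\varepsilon_1(n)\to0,\qquad\varepsilon_2(n)\to0,\qquad\varepsilon_1(n)\{\varepsilon_2(n)+n^{-1/k}\}=o(n^{-1/2}),
\]
then group $s$ contributes $o(n_s)$ and $o(n_s^{1/2})$ to the expectations of the two sums in (a). The first group contributes $O(n^{1/3})$. Hence (a) holds.

With $k=1$ and $z_i$ a fitted mean, this is a version of predictive mean matching that needs only the product condition of debiased machine learning (Chernozhukov et al., 2018). With $z_i=x_i$ and $d\ge2$, all Lipschitz regression functions are covered at once if $\varepsilon_1(n)=o(n^{1/d-1/2})$. By Theorem \ref{T2}(ii), this exponent cannot be improved.
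\end{example}

\begin{remark}[The limiting variance]\label{R1}
Yang and Kim (2017) also take the existence of $V^e$ as given. It holds automatically if $z_i=x_i$, $n/N$ has a limit $\kappa$, and $w_i$ and, under (a), $\hat a_i$ approach fixed functions of $x_i$ in mean square over the sample. Under (a), with $w(x)$ the limit of the weights,
\[
V^e=E\left[\sigma^2(x)\left\{w(x)\frac{3-p(x)^2}{2p(x)}-\kappa\right\}\right].
\]
The factor $(3-p^2)/(2p)$ is the same as for ordinary matching on a single covariate (Abadie and Imbens, 2006).
\end{remark}

\section{Replication variance estimation}

Let $\omega_i^{(r)}$ and $c_r\ge0$ be the replication weights and factors of the design. For an array $t$, put
\[
\hat V_{\rep}(t)=\sum_rc_r\Big\{\sum_{i\in A}(\omega_i^{(r)}-\omega_i)t_i\Big\}^2.
\]
Following Yang and Kim (2017), we keep the donors fixed. We treat the residuals separately, so that the sampling fraction need not be small.
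\begin{description}
\item[Step 1.] Obtain predictions $\hat\mu_i$ of $\mu_i$, with $|\hat\mu_i|\le C$, by any method.
\item[Step 2.] Compute
\[
\hat V=\hat V_{\rep}\{(\hat\mu_i)\}+\sum_{i\in A}W_i(W_i-N^{-1})\{g(y_i)-\hat\mu_i\}^2.
\]
\item[Step 3.] For a quantile, use $I(y_i\le\hat\xi)-\tau$ in place of $g(y_i)$. With $\gamma$ a normal critical value, take the interval of Woodruff (1952), whose end points are $\inf\{\xi:\hat S(\xi)\ge\pm\gamma\hat V^{1/2}\}$.
\end{description}

\begin{theorem}\label{T6}
Under the conditions of Theorem \ref{T5}(i), suppose that $n^{-1}\sum_{i\in A}(\hat\mu_i-\mu_i)^2=o_p(1)$, that $n\hat V_{\rep}(\mu)\to V^\mu$ in probability, and that $\hat V_{\rep}(t)\le Cn^{-2}\sum_{i\in A}t_i^2$ for all $t$. Then $n\hat V\to V_g$ in probability. If the conditions of Theorem \ref{T5}(ii) also hold and $V_g>0$, the interval in Step 3 has asymptotically nominal coverage for $\xi_N$.
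\end{theorem}

The bound on $\hat V_{\rep}(t)$ holds for the stratified delete-one jackknife, for example. No convergence rate for $\hat\mu_i$ and no density estimate are needed.

\section{Discussion}

A scalar matching variable need not be sufficient for the study variable. It is enough that neighbors in the sorted file are usually close, provided that the flow of weight between them is balanced. Identity (\ref{identity}) measures the imbalance exactly.

The results have limits. They concern rates, and the variance in Remark \ref{R1} exceeds the efficient variance, which has $1/p$ in place of $(3-p^2)/(2p)$. Theorem \ref{T3} does not exploit smoothness of $\mu_g(x)$ beyond $\alpha=1$, and does not settle the case $\alpha+\beta=d/2$. Its logarithmic factors are large, so fixed heights are the more practical choice. We have not studied finite-sample performance by simulation.

\section*{Appendix}
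\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thesection}{A\arabic{section}}

\section{Proof for Theorem 1}

The set $D_u\setminus\{j\}$ is independent of the variables of unit $j$. By Assumption \ref{A3},
\begin{equation}
w_j(1-p_j)q_j(u)=\rho_j(u)\,\pr(j\in D_u).\label{balance}
\end{equation}
Hence, for every bounded function $\Phi$ of a set of units,
\begin{equation}
E\{w_j(1-\delta_j)\Phi(D_{u_j})\}=E\int_0^\infty\rho_j(u)I(j\in D_u)\Phi(D_u\setminus\{j\})\,\de u.\label{switch}
\end{equation}

\emph{The identity.} The map $j\mapsto j^+$ is a permutation of $D_u$; denote its inverse by $j\mapsto j^-$. Averaging over the two directions and applying (\ref{switch}),
\[
E\{B(t)\}=\frac12E\int_0^\infty\sum_{j\in D_u}\rho_j(u)\{(t_{j^+}-t_j)+(t_{j^-}-t_j)\}\,\de u.
\]
An unmatched $j$ corresponds to $D_u=\{j\}$ and contributes zero to both sides. Replacing $j$ by $j^+$ in the terms that contain $j^-$ gives (\ref{identity}). The Cauchy--Schwarz inequality gives the first bound in (\ref{bounds}). Taking $\Phi$ to be the indicator of the empty set gives
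\[
E(U)\le CE\int_0^\infty I(|D_u|=1)\,\de u\le CE(\max_ih_i).
\]

\emph{The donor weights.} Let $K_i$ be the number of matched nonrespondents with donor $i$. Condition on $\delta_i=1$ and on $h_i$, and scan the other units once around the circle, starting next to $i$. Say that $j$ is a hit if $\delta_j=0$, $u_j<h_i$, and no unit scanned before $j$ belongs to $D_{u_j}$. By (\ref{balance}), given the variables of the units scanned up to any stage, the expected number of later hits is at most
\[
C\int_0^{h_i}\sum_j\pr(j\text{ is the first scanned member of }D_u\mid\text{scan so far})\,\de u\le Ch_i.
\]
By successive conditioning, the expected number of sets of $r$ hits is at most $(Ch_i)^r$. Now $K_i$ is at most the total number of hits in the two scanning directions, and $h_i$ has exponential tails. Therefore $E(K_i^4)\le C$. The unmatched units that use $i$ lie in the two runs of nonrespondents adjacent to $i$, whose lengths have geometric tails. Thus $E\{(nW_i)^4\}\le C$.

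\emph{The variance.} For a matched $j$, let $j(2)$ be the second member of $D_{u_j}$ that it meets, or $j$ itself if the pool has only one member. Put $\Delta_j=|t_{j(1)}-t_j|+|t_{j(2)}-t_{j(1)}|$. Under (\ref{switch}), $j(1)$ and $j(2)$ become the first and second successors, or predecessors, of $j$ in $D_u$. Therefore $E\sum_j\Delta_j^2\le CQ(t)$.

Let $B_{-i}$ be $B=B(t)$ computed without unit $i$. Removing a nonrespondent removes only its own term. Removing a respondent $i$ replaces $t_{j(1)}$ by $t_{j(2)}$ in $K_i$ terms. Hence
\[
\sum_i(B-B_{-i})^2\le C\sum_jK_{j(1)}\Delta_j^2\le C\max_i|t_i|\Big(\sum_iK_i^3\Big)^{1/2}\Big(\sum_j\Delta_j^2\Big)^{1/2}.
\]
The Efron--Stein inequality, $\var(B)\le\sum_iE\{(B-B_{-i})^2\}$, and the Cauchy--Schwarz inequality give the second bound in (\ref{bounds}).

\section{Proof for Theorem 2}

(i) The function $Q^{1/2}$ is a seminorm, and $Q(t)\le4\sum_jt_j^2E(h_j)\le C\sum_jt_j^2$. For any pool, $\sum_{j\in D_u}|m_{j^+}-m_j|\le2$, so (\ref{hilbert}) gives $\sum_{j\in D_u}\|z_{j^+}-z_j\|^k\le C$. For a list of $\nu$ units, H\"older's inequality then gives
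\[
\sum_{j\in D_u}\|z_{j^+}-z_j\|^{2\alpha}\le C(\nu^{1-2\alpha/k}+1).
\]
The pool is empty for $u\ge\max_ih_i$. Therefore $t\in\Cl(\varepsilon,L,\alpha)$ implies
\begin{equation}
Q(t)\le C\{\nu\varepsilon^2+L^2(\nu^{1-2\alpha/k}+1)E(\max_ih_i)\}.\label{energy}
\end{equation}
Fixed heights are bounded. Applying (\ref{energy}) to $\rho$ and $\mu$, Theorem \ref{T1} gives $|E\{B(\mu)\}|\le Cnr_n$, $\var\{B(\mu)\}\le Cn$ and $E(U)\le C$. The weights are conditionally independent of the residuals, so $E\{(\sum_iW_ie_i)^2\}\le C/n$. The result follows from (\ref{decomp}).

(ii) We use a mixture argument of a familiar kind; compare Wang et al.\ (2008) and Balakrishnan et al.\ (2023). For a small $c$, put
\[
\eta_1=c(\varepsilon_1+L_1n^{-\beta/k}),\qquad\eta_2=c(\varepsilon_2+L_2n^{-\alpha/k}).
\]
For signs $\zeta_i$, let $p_i=1/2+\eta_1\zeta_i$, and let $g(y_i)=y_i$ be Bernoulli with mean $\mu_i=1/2+\eta_2\zeta_i$. The arrays $\rho$ and $\mu$ each take two values, which differ by at most $C\eta_1$ and $2\eta_2$, respectively. The grid points are at least $n^{-1/k}$ apart, so all these models satisfy the conditions in (i).

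If the signs are independent and fair, the observations are independent, with $\pr(\delta_i=1)=1/2$ and $\pr(\delta_iy_i=1)=1/4+\eta_1\eta_2$. This is also their law in the constant model $p_i=1/2$, $\mu_i=1/2+2\eta_1\eta_2$. Thus $T$ has the same mean under the mixture as under the constant model, whereas the means of $\bar\mu_g$ differ by $2\eta_1\eta_2$. Its maximal mean absolute error is therefore at least $\eta_1\eta_2$. The constant models alone give the usual bound $cn^{-1/2}$ for a Bernoulli mean.

\section{Proof for Theorem 3}

\emph{The construction.} For large $n$, each subcube contains at least $c(\log n)^5\ge\ell^2+1$ units, so the sets $S$ exist. By equivalence of norms and scaling, a polynomial of degree less than $\beta$ satisfies $\sup\|\nabla P\|\le Cb^{-1}\sup|P|$ on a cell. For $M$ large enough, it follows that $\sup|P|\le2\max_{l\in S}|P(x_l)|$. The Hahn--Banach theorem then provides the weights $\lambda_l$. There are $G\le Cnb^d\le C(\log n)^5$ groups, each of size $n_s\le b^{-d}$.

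\emph{The ratio $\rho$.} By Taylor's theorem, $\sum_l\lambda_l\delta_l$ has mean $p_i+O(b^\beta)$. It is bounded by $2$, so by Hoeffding's inequality a batch average is truncated with probability at most $2e^{-c\ell}=o(b^{2\beta})$. The batches use disjoint sets of units. Hence, when we do not condition on the response indicators, the coins of unit $i$ are independent, with success probabilities $p_{ir}\in[\epsilon/2,1-\epsilon/2]$. For $r\le\ell$, we have $p_{ir}=p_i+O(b^\beta)$.

These coins do not involve $\delta_i$, and distinct members of a group lie in distinct cells. The independence required by Assumption \ref{A3} therefore holds within each group. The heights have exponential tails, and $E(\max_ih_i)\le C\log n$. For $w_i(r-1)<u<w_ir$, we have $q_i(u)=\pr(T_i=r)/w_i$ and $\pr(h_i>u)=\pr(T_i>r)$. Thus
\[
\rho_i(u)=\frac{1-p_i}{p_i}\,\frac{p_{ir}}{1-p_{ir}},
\]
which is bounded, and equals $1+O(b^\beta)$ for $r\le\ell$. Since $\pr(T_i>r)\le e^{-cr}$,
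\begin{equation}
Q_s(\rho)\le4\sum_{i\text{ in group }s}\int_0^\infty\{\rho_i(u)-1\}^2\pr(h_i>u)\,\de u\le Cn_sb^{2\beta}.\label{Qrho}
\end{equation}

\emph{The upper bound.} By (\ref{energy}), $Q_s(\mu)\le Cb^{2\alpha-d}\log n$. Apply Theorem \ref{T1} in each group, and add the means and the standard deviations; this needs no independence between groups. With $B$ and $U$ summed over groups,
\begin{equation}
\begin{gathered}
|E\{B(\mu)\}|\le Cnb^{\alpha+\beta}(\log n)^{1/2},\qquad E(U)\le CG\log n,\\
[\var\{B(\mu)\}]^{1/2}\le CGb^{(\alpha-d)/2}(\log n)^{1/4}=o(n^{1/2}).
\end{gathered}\label{smooth}
\end{equation}
The weights do not involve $y$, so again $E\{(\sum_iW_ie_i)^2\}\le C/n$. Now apply (\ref{decomp}).

\emph{The lower bound.} Let $\varphi$ be a smooth function supported in the ball of radius $1/2$, with $\varphi(0)=1$. Put $\psi(x)=\sum_i\zeta_i\varphi\{n^{1/d}(x-x_i)\}$. For small $c$, the functions $p(x)=1/2+cn^{-\beta/d}\psi(x)$ and $\mu_g(x)=1/2+cn^{-\alpha/d}\psi(x)$ satisfy the assumptions for all signs. The argument for Theorem \ref{T2}(ii) applies with $\eta_1=cn^{-\beta/d}$ and $\eta_2=cn^{-\alpha/d}$.

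\section{Proof for Theorem 4}

(i) Form $n/6$ clusters. Each has five units at one point and a sixth at distance $b=cn^{-1/k}$ from it, and units of different clusters are more than $b$ apart. Let $\mu_i=\eta=c(\varepsilon_2+L_2b^\alpha)$ for the sixth units, and $\mu_i=0$ otherwise. This array belongs to $\Cl(\varepsilon_2,L_2,\alpha)$. Unless all five coincident units are missing, every nonrespondent in the cluster has a donor with $\mu_i=0$. The expected error in the cluster total is therefore at most $-\eta/2+6\eta/32=-5\eta/16$.

(ii) Put each unit $j$ at the top of its own ranking, and let $j_1$ and $j_2$ be the first two respondents in that ranking. Fix a coordinate of $x$ and denote its values by $t_i$, with the value $0$ when $j_1$ or $j_2$ does not exist. Let $p_i=\exp(\theta_0+\theta_1t_i)$ for $(\theta_0,\theta_1)\in[-2,-1]\times[0,1]$. For $r=1,2$, the expected imputed total when $\mu_i=t_i^r$ is $F_r=E\sum_jt_{j_1}^r$.

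Any function $\Psi$ of independent Bernoulli variables satisfies
\[
p_i\,\partial E(\Psi)/\partial p_i=E\{\delta_i(\Psi-\Psi|_{\delta_i=0})\}.
\]
Hence $\partial F_1/\partial\theta_1=E\sum_jt_{j_1}(t_{j_1}-t_{j_2})$ and $\partial F_2/\partial\theta_0=E\sum_j(t_{j_1}^2-t_{j_2}^2)$, so that
\[
2\frac{\partial F_1}{\partial\theta_1}-\frac{\partial F_2}{\partial\theta_0}=E\sum_j(t_{j_1}-t_{j_2})^2.
\]
Let $\Lambda$ be the largest value of $|F_r-\sum_jt_j^r|$ over $r$, the parameters and the coordinates. The integral of the left side over the parameter square is at most $6\Lambda$. With probability at least $e^{-4}$, both $j$ and some other unit respond. Summing over the coordinates therefore gives $6d\Lambda\ge e^{-4}\sum_j\min_{i\ne j}\|x_i-x_j\|^2$.

\section{Proof for Theorem 5}

We first show that, for every bounded function $t$,
\begin{equation}
\sum_{i\in A}(W_i-\omega_i)\mu_i=o_p(n^{-1/2}),\qquad\sum_{i\in A}(W_i-\omega_i)t(x_i)=o_p(1).\label{two}
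\end{equation}
In both cases of Assumption \ref{A5}, $U=o_p(n^{1/2})$, so it is enough to consider $B=\sum_sB_s$.

Under (a), apply Theorem \ref{T1} to each group given the earlier groups. The conditional means of $B_s(\mu)$ sum to $o_p(n^{1/2})$. The centered terms are martingale differences whose conditional variances sum to at most $C\{n\sum_sQ_s(\mu)\}^{1/2}$. This quantity is $o_p(n)$ and is bounded by $Cn$, so its expectation is $o(n)$. For bounded $t$, we have $Q_s(t)\le Cn_s$. The conditional means then sum to at most $C\{n\sum_sQ_s(\rho)\}^{1/2}=o_p(n)$ in absolute value, and the conditional variances sum to $O(n)$.

Under (b), the first statement follows from (\ref{smooth}). By (\ref{bounds}) and (\ref{Qrho}), $B(t)$ has mean $O(nb^\beta)$ and standard deviation $O\{(Gn)^{1/2}\}$, which gives the second.

(i) By (\ref{two}),
\begin{multline*}
n^{1/2}(\hat\mu_g-\mu_g)=n^{1/2}\Big(\bar\mu_g-N^{-1}\sum_{i=1}^N\mu_i\Big)\\
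+n^{1/2}\sum_{i=1}^N(W_i-N^{-1})e_i+o_p(1).
\end{multline*}
Let $\mathcal G$ be generated by the covariates, the sample, all response indicators and the external randomization. Given $\mathcal G$, reveal the $y_i$ one at a time, group by group, with the nonsampled units last. Each $W_i$ is determined before $y_i$ is revealed. By Assumptions \ref{A1} and \ref{A2}, the second term is therefore a martingale, with predictable variance $V_n^e$.

Theorem \ref{T1} gives $E(V_n^e)\le C$, which proves root-$n$ consistency. It also shows that the fourth moments of the increments sum to $O(n^{-1})$. A martingale whose increments satisfy this Lyapunov condition, and whose predictable variance converges in probability to a constant $V^e$, converges to $\N(0,V^e)$ (Hall and Heyde, 1980, Corollary 3.1). Passing to subsequences, we may apply this result conditionally on $\mathcal G$. The first term is $\mathcal G$-measurable and converges to $\N(0,V^\mu)$, so the two limits are independent.

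(ii) Fix $v$, and let $J_i=I(y_i\le\xi_0+n^{-1/2}v)-I(y_i\le\xi_0)$. Since $E(J_i^2\mid x_i)=O(n^{-1/2})$, the martingale $n^{1/2}\sum_iW_i\{J_i-E(J_i\mid x_i)\}$ is $o_p(1)$. Also, $n^{1/2}E(J_i\mid x_i)\to vf(\xi_0\mid x_i)$ boundedly, and the mean of $W_i$ given the covariates and the sample is at most $C\omega_i$. Dominated convergence, (\ref{two}) and Assumption \ref{A5} give
\[
n^{1/2}\{\hat S(\xi_0+n^{-1/2}v)-\hat S(\xi_0)\}=vf_0+o_p(1).
\]
As in Ghosh (1971), monotonicity makes this uniform for bounded $v$. By (i), $\hat S(\xi_0)=\hat\mu_g=O_p(n^{-1/2})$. Thus, for any $v_n=O_p(n^{-1/2})$,
\begin{equation}
\inf\{\xi:\hat S(\xi)\ge v_n\}=\xi_0+(v_n-\hat\mu_g)/f_0+o_p(n^{-1/2}).\label{inverse}
\end{equation}
The same argument with weights $N^{-1}$ gives $\xi_N=\xi_0-\mu_g/f_0+o_p(n^{-1/2})$. Take $v_n=0$ and subtract.

\section{Proof for Theorem 6}

Because $\hat V_{\rep}^{1/2}$ is a seminorm, the assumed bound gives $n\hat V_{\rep}\{(\hat\mu_i)\}\to V^\mu$ in probability. Next, $0\le W_i(W_i-N^{-1})\le W_i^2$, and
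\[
n\sum_iW_i^2(\hat\mu_i-\mu_i)^2\le\Big\{n^{-1}\sum_i(nW_i)^4\Big\}^{1/2}\Big\{n^{-1}\sum_{i\in A}(\hat\mu_i-\mu_i)^4\Big\}^{1/2}=o_p(1).
\]
We may therefore replace $g(y_i)-\hat\mu_i$ by $e_i$. We may then replace $e_i^2$ by $\sigma_i^2$, since the change in $n\hat V$ is a martingale with variance $O(n^{-1})$. Finally, by (\ref{two}) and Assumption \ref{A5},
\[
V_n^e-n\sum_iW_i(W_i-N^{-1})\sigma_i^2=\frac nN\Big(N^{-1}\sum_{i=1}^N\sigma_i^2-\sum_iW_i\sigma_i^2\Big)=o_p(1).
\]

For a quantile, $n\sum_iW_i^2I(|y_i-\xi_0|\le\eta)$ has expectation at most $C\eta$ for small $\eta$, and $\hat\xi\to\xi_0$ in probability. Using $\hat\xi$ in place of $\xi_0$ thus changes $n\hat V$ by $o_p(1)$. By (\ref{inverse}), the end points in Step 3 are $\hat\xi\pm\gamma(V_g/n)^{1/2}/f_0+o_p(n^{-1/2})$, and Theorem \ref{T5}(ii) gives the coverage.

\section{Proof for Remark 1}

Lipschitz functions are dense in $L^2$ of the law of $x$, and $\pi_i\le Cn/N$. Hence $p_i$, $w_i$ and $\hat a_i$ can be approximated arbitrarily well, in mean square over the sample, by Lipschitz functions of $x_i$. By (\ref{hilbert}), the $d$th powers of the distances between consecutive units sum, over all lists, to $O(G)=o(n)$.

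Fix $l$. It follows that, for all but $o_p(n)$ units $i$, the law of the vectors $(w_j,\delta_j,h_j,u_j)$ within $l$ places of $i$ is weakly within $o(1)$ of their law in a doubly infinite list of independent copies of a unit with covariate $x_i$. Under (b), $T_j$ is geometric with parameter $p(x_i)$ in that list. These limit laws lie in a compact family, in which ties between heights and levels have probability zero and every nonrespondent finds a donor.

The fraction of units that are nonrespondents not matched within $l$ places is therefore negligible, as $n\to\infty$ and then $l\to\infty$. By the fourth moment bound in Theorem \ref{T1}, their weights can be omitted from $n\sum_iW_i^2\sigma_i^2$. What remains of $(nW_i)^2$ is bounded and depends only on the $2l+1$ units around $i$. The corresponding sum over group $s$ has conditional variance $O(n_s)$, and $\sum_sn_s^{1/2}=o(n)$. Consequently,
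\[
n\sum_iW_i^2\sigma_i^2=n^{-1}\sum_{i\in A}v(x_i)\sigma_i^2+o_p(1),
\]
where $v(x)$ is the second moment of $nW_i$ in the infinite list, a bounded function. By (\ref{two}) and Assumption \ref{A5}, $V_n^e\to E[\sigma^2(x)\{v(x)/w(x)-\kappa\}]$ in probability.

With fixed heights, every respondent in the infinite list is eligible. Its number of recipients is the sum of two independent geometric variables on $\{0,1,\ldots\}$, each with mean $\theta/2$, where $\theta=(1-p)/p$. Hence
\[
v=w^2p\{(1+\theta)^2+\theta+\theta^2/2\}=w^2(3-p^2)/(2p).
\]

\section*{References}
\begin{list}{}{\leftmargin0.5cm\itemindent-0.5cm\itemsep0pt}
\item Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.
\item Abadie, A. and Imbens, G. W. (2011). Bias-corrected matching estimators for average treatment effects. \emph{J. Bus. Econom. Statist.} 29, 1--11.
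\item Andridge, R. R. and Little, R. J. A. (2010). A review of hot deck imputation for survey non-response. \emph{Int. Statist. Rev.} 78, 40--64.
\item Antonelli, J., Cefalu, M., Palmer, N. and Agniel, D. (2018). Doubly robust matching estimators for high dimensional confounding adjustment. \emph{Biometrics} 74, 1171--1179.
\item Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Bethlehem, J. G. (1988). Reduction of nonresponse bias through regression estimation. \emph{J. Off. Statist.} 4, 251--260.
\item Chen, J. and Shao, J. (2000). Nearest neighbor imputation for survey data. \emph{J. Off. Statist.} 16, 113--131.
\item Chernozhukov, V. et al.\ (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.
\item Cox, B. G. (1980). The weighted sequential hot deck imputation procedure. \emph{ASA Proc. Survey Res. Meth. Sect.}, 721--726.
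\item Dagdoug, M. and Haziza, D. (2026). A debiased machine learning single-imputation framework for item nonresponse in surveys. arXiv:2611.01485.
\item Galvao, A. F., Hounyo, U. and Lu, L. (2026). Quantile treatment effects by propensity score matching. arXiv:2612.14032.
\item Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. \emph{Ann. Math. Statist.} 42, 1957--1961.
\item Haldane, J. B. S. (1945). On a method of estimating frequencies. \emph{Biometrika} 33, 222--225.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.
\item He, Z. and Owen, A. B. (2016). Extensible grids: uniform sampling on a space filling curve. \emph{J. R. Statist. Soc. B} 78, 917--931.
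\item Holzmann, H. and Meister, A. (2024). Multivariate root-$n$-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.
\item Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. \emph{Econometrica} 91, 2187--2217.
\item Little, R. J. and Vartivarian, S. (2005). Does weighting for nonresponse increase the variance of survey means? \emph{Surv. Methodol.} 31, 161--168.
\item Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\item Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44, 713--742.
\item Neal, R. M. (2003). Slice sampling. \emph{Ann. Statist.} 31, 705--767.
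\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Statist.} 3, 1305--1321.
\item Stevens, D. L. and Olsen, A. R. (2004). Spatially balanced sampling of natural resources. \emph{J. Amer. Statist. Assoc.} 99, 262--278.
\item Viel, S., Truquet, L. and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.
\item Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36, 646--664.
\item Wang, Y. and Zubizarreta, J. R. (2019). Large sample properties of matching for balance. arXiv:1905.11386.
\item Woodruff, R. S. (1952). Confidence intervals for medians and other position measures. \emph{J. Amer. Statist. Assoc.} 47, 635--646.
\item Yang, S. and Kim, J. K. (2017). Nearest neighbor imputation for general parameter estimation in survey sampling. arXiv:1707.00974.
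\item Yang, S. and Zhang, Y. (2023). Multiply robust matching estimators of average and quantile treatment effects. \emph{Scand. J. Statist.} 50, 235--265.
\item Zeng, Y., Tong, G., Tong, J., Lu, H., Mukherjee, B. and Li, F. (2026). Where to weight? Estimating population causal effects with weighted double score matching in complex surveys. arXiv:2610.25870.
\end{list}

\end{document}
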